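\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}

\title{Linear Codes for Private Distributed Matrix Multiplication: When Privacy Costs Exactly as Much as Security}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private distributed matrix multiplication, a master selects one or both factors from libraries of $M$ entries stored at $N$ workers, and hides the selection from any $T$ of them. The entangled polynomial codes of Yu and Avestimehr achieve this by imitating secure codes, which hide the data itself. We show that for blockwise linear codes with perfect privacy, this approach loses nothing. For every block partition and batch size, in the limit of many workers over large finite fields, the optimum recovery threshold under $T$-privacy equals the one under $T$-security, provided that the unrequested part of each library contains at least $T$ blocks. For inner-product partitions, given enough workers and field elements, we find the optimum for all $M$ and $T$, which shows that this proviso is sharp. For $T=1$ we also study the query length as $M\to\infty$. At the many-worker optimum threshold, $\log N-O(1)$ bits per library entry are necessary and $\log N$ suffice. For a fixed field and $N$, queries of $o(M)$ bits are possible exactly at the thresholds attainable with security against \emph{two} workers on each library side, and then $M^{o(1)}$ bits suffice. In particular, raising the threshold of entangled polynomial codes by one per library shortens their queries from linear to subpolynomial length.
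\end{abstract}

\section{Introduction}

Coded computing protects a distributed computation against slow and curious workers by giving them coded data. For matrix multiplication, the two inputs are cut into $p$-by-$m$ and $p$-by-$n$ blocks, and each worker multiplies one pair of coded blocks. The main figure of merit is the recovery threshold, the number of results that always suffices for decoding. Entangled polynomial codes \cite{YMA} tie this number to the bilinear complexity $R=R(p,m,n)$ of matrix multiplication.

Yu and Avestimehr \cite{YA} extended these codes to two kinds of confidentiality. In \emph{secure} multiplication, one or both inputs are hidden from any $T$ workers, and they obtain thresholds $2R+T-1$ and $2R+2T-1$. In \emph{private} multiplication, a factor is taken from a library of $M$ matrices stored at the workers, and its index is hidden from each single worker. They obtain the threshold $2R$, or $2R+1$ if the other factor is also secure or also comes from a library. For a batch of $L$ products, $R$ becomes $LR$. Their converse statements leave a factor of $2$. Other private schemes appear in \cite{KL,CT,ASK,LH}.

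These private thresholds coincide with the secure thresholds for $T=1$, because the unrequested matrices are made to act as random keys. Zhu and Li \cite{ZL} developed this into a method that turns secure polynomial and Lagrange codes into schemes private against $T$ colluding workers. Privacy nevertheless looks like the weaker requirement. Only $\log M$ bits are hidden, the code may be drawn at random, and the decoder knows all the randomness in the queries. One could therefore hope to improve the private thresholds without any progress on the secure problem.

The goal of this paper is to determine how far such improvements can go within the class of linear codes used in \cite{YA}. We prove a converse to the reduction from privacy to security: with many workers, the two optimum thresholds are equal once the unrequested part of each library has at least $T$ blocks. For $T=1$ this covers every $M\geq2$. For $m=n=1$, with enough workers and a large enough field, we compute the optimum for all $M$ and $T$. The private thresholds of \cite{YA} turn out to be exactly optimal there.

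What can be improved substantially is the query, which has $M$ symbols in \cite{YA}. For $T=1$, a fixed field and a fixed number of workers, we identify the smallest threshold that permits $o(M)$-bit queries, and we attain it with $M^{o(1)}$ bits. We also show that at the many-worker optimum threshold, the query design of \cite{KL,YA} is optimal up to $O(1)$ bits per library entry.

These questions have counterparts in private information retrieval (PIR). Sun and Jafar \cite{SJ} determined the download capacity with colluding and unresponsive servers, and Fosli, Ishai, Kolobov and Wootters \cite{FIKW} combined high download rate with sublinear and subpolynomial upload. Our lower bounds on query length adapt the bounds for linear two-query locally decodable codes \cite{GKST,DS}. Our short queries build on matching-vector PIR \cite{Efr,DG,GKS} and on information-theoretic distributed point functions \cite{BGIK,DZ}. The latter produce additive shares, whereas matrix multiplication needs all $N$ outputs to lie in a code fixed in advance, with as few as two key dimensions. For plain two-server PIR, communication $2^{O((\log\log M)^2)}$ was recently achieved \cite{PSM}. We do not know whether that method can meet our requirement.

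\section{Overview of Linear Codes and Entangled Polynomial Codes}

All fields are finite and have one fixed characteristic $\pi$. The base field $\bF$ has $q$ elements, and logarithms are binary.

\subsection{Linear Codes and Security}

The input $A$ is a list of $L$ matrices, each cut into $p$-by-$m$ blocks. The input $B$ is a list of $L$ matrices, each cut into $p$-by-$n$ blocks. The master wants the $L$ products $A_\ell^\intercal B_\ell$. Write $a=Lpm$ and $b=Lpn$ for the numbers of blocks.

As in \cite{YA}, a linear code forms linear combinations of whole blocks, with scalar coefficients that do not depend on the block size. A decoding identity of this kind holds for blocks exactly when it holds for scalars. We therefore treat the inputs as vectors $A\in\bF^a$, $B\in\bF^b$, and the task as a bilinear map $\Phi(A,B)$.

A \emph{code} consists of matrices $G_A\in\bF^{N\times a}$, $G_B\in\bF^{N\times b}$ and key spaces $Z_A,Z_B\subseteq\bF^N$. Worker $i$ multiplies the $i$-th coordinates of
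\[
\tilde A=G_AA+z_A,\qquad \tilde B=G_BB+z_B,
\]
where $z_A\in Z_A$ and $z_B\in Z_B$ are independent and uniform, drawn afresh for each entry position of a block. The code has \emph{threshold} $K\leq N$ if, for any $K$ workers, a fixed linear map takes their results to $\Phi(A,B)$ for all $A,B,z_A,z_B$.

The code \emph{hides $B$ from} a set $J$ of workers if $I(B;\tilde B_J)=0$ for uniform $B$. Equivalently, every column of $G_B$ agrees on $J$ with some vector of $Z_B$. In that case we can subtract these vectors from the columns, which does not change the distribution of $\tilde B$, and assume that $G_B$ vanishes on $J$. The same applies to $A$.

A code is \emph{$(T_A,T_B)$-secure} if it hides $A$ from every set of at most $T_A$ workers and $B$ from every set of at most $T_B$ workers. Let $K_{N,\bF}(T_A,T_B)$ be the least threshold of such a code, or $\infty$ if there is none. Let $K^*(T_A,T_B)$ be the least threshold attained for arbitrarily large $N$, where the field may depend on $N$.

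\subsection{Entangled Polynomial Codes}\label{sec:epc}

We recall the construction of \cite{YA}. Any rank-$R$ decomposition of one block product over $\bF$ gives
\[
\Phi(A,B)=\sum_{r=1}^{\rho}\phi_r(A)\psi_r(B)\,c_r,\qquad \rho=LR,
\]
with linear forms $\phi_r,\psi_r$. Choose distinct $x_1,\dots,x_\rho,y_1,\dots,y_N\in\bF$ and put $f(x)=\prod_r(x-x_r)$. Interpolate the values $\phi_r(A)$ at the points $x_r$, and add $f$ times a uniform polynomial of degree less than $T_A$. Encode $B$ likewise with $T_B$. Worker $i$ receives the two values at $y_i$, and the master interpolates the product and evaluates it at the $x_r$. Thus
\begin{equation}\label{eq:epc}
K_{N,\bF}(T_A,T_B)\leq 2LR+T_A+T_B-1
\end{equation}
whenever the right side is at most $N$ and $q\geq N+LR$.

\section{Private Distributed Matrix Multiplication and Main Results}

\subsection{Three Private Settings}

The workers store a library $\boldsymbol B=(B^{(1)},\dots,B^{(M)})$ with $M\geq2$. The master has a request $D\in[M]$ and sends a query $Q_i$ to worker $i$. The matrices and $D$ are independent and uniform. We consider the three settings of \cite{YA}, with the following conditions imposed on every set $J$ of at most $T\geq1$ workers.
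\begin{itemize}
\item \emph{Private.} The master holds and encodes $A$, and wants $\Phi(A,B^{(D)})$. We require $I(D;Q_J,\tilde A_J,\boldsymbol B)=0$.
\item \emph{Private and secure.} In addition, $I(A;\tilde A_J)=0$.
\item \emph{Fully private.} The workers also store a library $\boldsymbol A$, and the master wants $\Phi(A^{(D)},B^{(D)})$. We require $I(D;Q_J,\boldsymbol A,\boldsymbol B)=0$.
\end{itemize}

In a \emph{linear scheme}, the master makes a random choice that may depend on $D$ but not on the matrices. This choice determines the queries, the linear decoders and, if the master holds $A$, the pair $(G_A,Z_A)$. Worker $i$ applies an arbitrary fixed function to $Q_i$ to obtain a row $\beta_i=(\beta_i^{(1)},\dots,\beta_i^{(M)})\in(\bF^b)^M$, and forms $\tilde B_i=\sum_j\beta_i^{(j)}B^{(j)}$. A library $\boldsymbol A$ is encoded in the same way.

A \emph{realization} is a value of $D$ and of the master's choice that has positive probability. The scheme has threshold $K$ if any $K$ results suffice in every realization. It has \emph{query length} $\kappa$ if each $Q_i$ takes at most $2^\kappa$ values. For a given setting and given $M$ and $T$, we define the optimum thresholds $P_{N,\bF}$ and $P^*$ in the same way as $K_{N,\bF}$ and $K^*$.

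Put $\tau_A=\min\{T,(M-1)a\}$ and $\tau_B=\min\{T,(M-1)b\}$. We compare each setting with the following security levels.
\begin{center}
\begin{tabular}{l|ccc}
Setting & $\bs$ & $\bs^-$ & $\bs^+$ (for $T=1$)\\\hline
Private & $(0,T)$ & $(0,\tau_B)$ & $(0,2)$\\
Private and secure & $(T,T)$ & $(T,\tau_B)$ & $(1,2)$\\
Fully private & $(T,T)$ & $(\tau_A,\tau_B)$ & $(2,2)$
\end{tabular}
\end{center}

\subsection{Optimum Recovery Thresholds}

\begin{theorem}\label{thm:equiv}
For linear schemes in each of the three settings, and for all $p,m,n,L$, the following hold.
\begin{enumerate}
\item[(a)] $K^*(\bs^-)\leq P^*\leq K^*(\bs)$. In particular, $P^*=K^*(\bs)$ if $T\leq(M-1)Lpn$ and, in the fully private setting, also $T\leq(M-1)Lpm$.
\item[(b)] For every $\bF$ and every $N\geq T$, if $M>2T\binom NT$ then $P_{N,\bF}=K_{N,\bF}(\bs)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $T=1$, the condition in (a) always holds. With many workers, the private thresholds of \cite{YA} can thus be lowered exactly as far as its secure thresholds can. In particular, fully private multiplication and private and secure multiplication have the same optimum.
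\end{remark}

\begin{theorem}\label{thm:inner}
Let $m=n=1$ and $\tau=\min\{T,(M-1)Lp\}$. Put
\[
K_0=2Lp-1+\begin{cases}\tau&\text{(private)},\\ T+\tau&\text{(private and secure)},\\ 2\tau&\text{(fully private)}.\end{cases}
\]
If $N>T(T+1)K_0$ and $q\geq N+Lp+T$, then the optimum threshold of linear schemes is $P_{N,\bF}=K_0$.
\end{theorem}

\begin{remark}
Here $R=p$, so for $T=1$ these are the thresholds $2LR$, $2LR+1$ and $2LR+1$ of \cite{YA}. By \eqref{eq:epc} and Lemma~\ref{lem:inner} below, $K^*(T_A,T_B)=2Lp-1+T_A+T_B$ for these partitions. Privacy is therefore strictly cheaper than security as soon as $T>(M-1)Lp$, and the condition in Theorem~\ref{thm:equiv}(a) cannot be weakened in general.
\end{remark}

\subsection{Query Length without Collusion}

\begin{theorem}\label{thm:short}
Let $T=1$. Fix a setting, the parameters $p,m,n,L,N$ and the field $\bF$, and let $K\leq N$.
\begin{enumerate}
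\item[(a)] If $K\geq K_{N,\bF}(\bs^+)$, there are linear schemes with threshold $K$ and query length
\[
\exp\big(O((\log M)^{1-\epsilon})\big)=M^{o(1)}.
\]
Here $\epsilon>0$ and the implied constant depend only on $N$ and $q$.
\item[(b)] If $K<K_{N,\bF}(\bs^+)$, every linear scheme with threshold $K$ has query length at least $(M-2N)/N^2-\log(2q)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:epc}
Let $T=1$, and fix $N\geq2LR+3$ and a field with $q\geq N+LR$. Queries of $M^{o(1)}$ bits suffice for the following thresholds:
\begin{itemize}
\item private: $2LR+1$, and $2LR$ if $n\geq2$;
\item private and secure: $2LR+2$;
\item fully private: $2LR+3$.
\end{itemize}
For $m=n=1$, these are optimal among linear schemes with $o(M)$-bit queries.
\end{corollary}

\begin{theorem}\label{thm:long}
Let $T=1$. Fix a setting and $p,m,n,L$, and let $K=K^*(\bs)$, the optimum from Theorem~\ref{thm:equiv}(a). There is a constant $C$, independent of $N$, $M$ and $q$, such that for $N\geq C$ and $M\geq2N$ every linear scheme with threshold $K$ has
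\[
\kappa\geq(M-2N)\log(N/C)-\log(Nq).
\]
Conversely, for every $N\geq K$ there is a field over which threshold $K$ is attained with $\kappa=\lceil M\log N\rceil$ for all $M$.
\end{theorem}

\begin{remark}
The converses concern blockwise linear schemes, perfect privacy and worst-case thresholds. They do not cover schemes that subdivide blocks and code the pieces differently, as in \cite{SJ}. Theorem~\ref{thm:short}(a) is asymptotic in $M$, and its constants are large.
\end{remark}

\section{Achievability and Converses for the Recovery Threshold}

In this section we prove Theorems~\ref{thm:equiv} and~\ref{thm:inner}. We argue for the library $\boldsymbol B$. In the fully private setting, the same statements hold for $\boldsymbol A$.

\subsection{From Secure Codes to Private Schemes}

This direction is the method of \cite{ZL}, written for an arbitrary code. Let $\beta^{(j)}$ be the $N\times b$ matrix with rows $\beta_i^{(j)}$. Suppose that for every $j$,
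\begin{equation}\label{eq:compile}
\text{all columns of }\ \beta^{(j)}-\delta_{jD}G_B\ \text{ lie in }Z_B.
\end{equation}
Then $\tilde B\in G_BB^{(D)}+Z_B$, so the decoders of the code apply unchanged.

Given an $\bs$-secure code, draw all the columns in \eqref{eq:compile} independently and uniformly from $Z_B$, and send $Q_i=\beta_i$. On any set $J$ of at most $T$ workers, the columns of the $\beta^{(j)}$ are independent and uniform in the restriction of $Z_B$ to $J$, whatever $D$ is. A second library is treated with independent randomness. If the master holds $A$, it encodes $A$ as the code prescribes, independently of $D$ and the queries. Hence $P_{N,\bF}\leq K_{N,\bF}(\bs)$ and $P^*\leq K^*(\bs)$.

\subsection{From Private Schemes to Secure Codes}

Each realization of a scheme \emph{induces} a code: take $G_B=\beta^{(D)}$, and let $Z_B$ be spanned by the columns of all $\beta^{(j)}$ with $j\neq D$. Write $(\bF^b)^M=V_1\oplus\dots\oplus V_M$, where $V_j$ consists of the rows supported on library entry $j$.

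\begin{lemma}\label{lem:induced}
For a scheme with threshold $K$, every induced code has threshold $K$, and the following hold.
\begin{enumerate}
\item[(i)] The induced code hides $B$ from $J$ if and only if the span of $\{\beta_i\}_{i\in J}$ meets $V_D$ only in $0$. For fixed $J$ with $|J|\leq T$, this fails with probability at most $|J|/M$.
\item[(ii)] In every realization, a subspace that does not contain $V_D$ contains the rows of at most $K-1$ workers.
\item[(iii)] In the private and secure setting, every induced code hides $A$ from any $T$ workers.
\end{enumerate}
\end{lemma}

\begin{proof}
As the unrequested entries vary, their contribution to $\tilde B$ ranges over all of $Z_B$. This gives the claim about the threshold.

(i) On $J$, the columns of $\beta^{(D)}$ lie in the span of the other columns exactly when every combination of rows that vanishes outside entry $D$ also vanishes on it. The span of the rows has dimension at most $|J|$, so it meets at most $|J|$ of the spaces $V_j$ nontrivially. By privacy it is independent of $D$.

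(ii) Suppose that the rows of $K$ workers annihilate a library $\boldsymbol B$. Their results are zero, so $\Phi(A,B^{(D)})=0$ for every $A$, and hence $B^{(D)}=0$. By duality, the span of these rows contains $V_D$.

(iii) Let $|J|\leq T$. Fix $u\in\bF^a$, and let the first entries of the blocks of $A$ form $u$. Given a realization, the first entries of the blocks of $\tilde A_J$ all vanish with probability $1/|Z|$ if $(G_Au)_J\in Z$, and with probability $0$ otherwise, where $Z$ is the restriction of $Z_A$ to $J$. By security, the average of this probability is the same for $u$ as for $0$. So $(G_Au)_J\in Z$ in every realization.
\end{proof}

If $M>2T\binom NT$, a union bound in (i) over the $T$-sets and the at most two libraries gives a realization that induces an $\bs$-secure code. This proves Theorem~\ref{thm:equiv}(b).

For a small library, the bound $|J|/M$ is of no use. The next lemma replaces it by a bound that decays with $N$. The idea is to exchange the true request with a false one.

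\begin{lemma}\label{lem:swap}
Let $I_1,\dots,I_\tau$ be independent uniform workers, independent of the realization, with $\tau\leq\tau_B$. The probability that their rows are linearly dependent modulo $V_D$ is at most $\binom{\tau+1}2(K-1)/N$.
\end{lemma}

\begin{proof}
Fix $t\leq\tau$. Let $U$ be the span of $\beta_{I_1},\dots,\beta_{I_{t-1}}$, and let $v=\beta_{I_t}$. It suffices to prove
\begin{equation}\label{eq:step}
\Pr[v\in U+V_D]\leq t(K-1)/N.
\end{equation}
Using fresh randomness, draw $D'$ uniformly from $[M]\setminus\{D\}$. The pair $(U,v)$ involves at most $T$ queries, so it is independent of $(D,D')$. For $j\neq j'$, define the event
\[
\mathcal E(j,j')=\{\,v\in U+V_j\ \text{ and }\ V_{j'}\not\subseteq U+V_j\,\}.
\]
Since $(D,D')$ and $(D',D)$ have the same distribution, $\Pr[\mathcal E(D,D')]=\Pr[\mathcal E(D',D)]$.

To bound the right side, condition on everything except $I_t$. The event requires the row of a uniform worker to lie in a fixed subspace that does not contain $V_D$. By Lemma~\ref{lem:induced}(ii), its probability is at most $(K-1)/N$.

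To bound the left side, condition on $U$, $v$ and $D$. Since $\dim(U+V_D)\leq b+t-1$, this space contains at most $e=\lfloor(t-1)/b\rfloor$ of the $V_j$ with $j\neq D$. We have $e\leq M-2$, because $t\leq(M-1)b$. Thus $V_{D'}\not\subseteq U+V_D$ with conditional probability at least
\[
\frac{M-1-e}{M-1}\geq\frac1{e+1}\geq\frac1t,
\]
where the first inequality is equivalent to $e(M-2-e)\geq0$. Therefore $\Pr[\mathcal E(D,D')]\geq\Pr[v\in U+V_D]/t$, and \eqref{eq:step} follows.
\end{proof}

Now suppose that threshold $K$ is attained for arbitrarily large $N$. Fix any $N_0\geq\max\{K,T\}$, and draw a realization and $N_0$ independent uniform workers. Call the draw bad if two of the workers coincide, or if some $\tau_B$ of their rows are dependent modulo $V_D$. In the fully private setting, also call it bad if the same happens for some $\tau_A$ of their rows for $\boldsymbol A$. By Lemma~\ref{lem:swap}, the draw is bad with probability at most
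\[
\frac{N_0^2+2^{N_0}T(T+1)K}{N},
\]
which is less than $1$ for large $N$. By Lemma~\ref{lem:induced}, any other draw gives an $\bs^-$-secure code with $N_0$ workers and threshold $K$. As $N_0$ was arbitrary, $K^*(\bs^-)\leq K$. This completes the proof of Theorem~\ref{thm:equiv}.

\subsection{Inner-Product Partitions}

The next lemma is a version of the converses in \cite{YMA,MH}. It assumes security against only one set on each side.

\begin{lemma}\label{lem:inner}
Let $m=n=1$ and $\rho=Lp$. If a code with threshold $K<N$ hides $A$ from $J_A$ and $B$ from $J_B$, where $J_A\cap J_B=\emptyset$, then $K\geq2\rho-1+|J_A|+|J_B|$.
\end{lemma}

\begin{proof}
Make $G_A$ vanish on $J_A$ and $G_B$ vanish on $J_B$, and set all keys to zero. These $s=|J_A|+|J_B|$ workers now return $0$, so $K>s$. Take a set $W$ of $K+1-s$ other workers. The master can decode from $W$ with any one member removed.

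The sum of the $L$ outputs is the standard inner product on $\bF^\rho$. So for each $i\in W$, the equation
\[
G_{A,W}^\intercal\,\mathrm{diag}(\lambda)\,G_{B,W}=I_\rho
\]
has a solution with $\lambda_i=0$. Let $S\subseteq W$ be the union of the supports of the solutions of the homogeneous equation. Outside $S$, all solutions of the displayed equation agree, and hence vanish. It follows that $G_{A,S}$ and $G_{B,S}$ both have rank $\rho$.

Over a large enough extension field, the homogeneous equation has a solution whose support is exactly $S$. Sylvester's rank inequality then gives $2\rho\leq|S|\leq K+1-s$.
\end{proof}

We now prove the converse in Theorem~\ref{thm:inner}. Take a scheme with threshold $K\leq K_0$. In the fully private setting, draw two independent $\tau$-tuples of workers, one for each library. By Lemma~\ref{lem:swap}, the probability that they overlap, or that one of them has dependent rows modulo the requested entry, is at most
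\[
\frac{\tau^2+\tau(\tau+1)(K-1)}N\leq\frac{T(T+1)K_0}N<1.
\]
So Lemma~\ref{lem:inner} applies to some induced code with $|J_A|=|J_B|=\tau$. In the other two settings, obtain $J_B$ in the same way. Take $J_A$ empty in the private setting, and take any $T$ workers outside $J_B$ in the private and secure setting. In every case $K\geq K_0$.

For achievability, the case $\tau=T$ follows from \eqref{eq:epc}. Suppose that $\tau=(M-1)\rho<T$, where $\rho=Lp$. Choose distinct points $x_{j,r}$ and $y_i$ for $j\in[M]$, $r\in[\rho]$ and $i\in[N]$. No queries are sent. Each library is encoded by the polynomial of degree less than $M\rho$ whose value at $x_{j,r}$ is block $r$ of entry $j$, and worker $i$ evaluates it at $y_i$. In the fully private setting, this gives threshold $2M\rho-1=K_0$.

If the master holds $A$, it encodes $A$ as in Section~\ref{sec:epc} on the points $x_{D,1},\dots,x_{D,\rho}$, with $T_A=0$ or $T_A=T$ according to the setting. The threshold is $(M+1)\rho+T_A-1=K_0$. Since $A$ is uniform, its encoding polynomial is uniform among those of degree less than $\rho+T_A$, for every $D$. So the request is private, and Theorem~\ref{thm:inner} follows.

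\section{Achievability Schemes with Subpolynomial Queries}

In this section we prove Theorem~\ref{thm:short}(a). We must produce coefficients satisfying \eqref{eq:compile} from short queries. We split the test $j=D$ into two factors, one evaluated in the multiplicative group of a field and one in its additive group. Each factor uses one key dimension.

\subsection{Splitting the Equality Test}

For a Boolean function $g$, let $\deg_\mu g$ be the least degree of an integer polynomial that agrees with $g$ modulo $\mu$ on the Boolean cube. It is at most the number of variables. It is subadditive under products and submultiplicative under composition.

The two-prime case of the next lemma is the construction of Barrington, Beigel and Rudich \cite{BBR}. Because our evaluation points are prescribed, we need a single Boolean function of low degree modulo every prime power dividing the order of the multiplicative group. We get it by composing counting functions for different primes, a device also used in \cite{SSW}.

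\begin{lemma}\label{lem:split}
Fix $\mu=\ell_1^{e_1}\cdots\ell_k^{e_k}>1$, with distinct primes $\ell_t\neq\pi$. For every $\nu$, there are $g,h:\{0,1\}^\nu\to\{0,1\}$ such that $gh=\mathrm{AND}$, and both $\deg_\mu g$ and $\deg_\pi h$ are $O(\nu^{1-1/(2k)})$.
\end{lemma}

\begin{proof}
Let $w=\lceil\nu^{1/k}\rceil$. For a prime $\ell$, let $\ell^s$ be its least power exceeding $\sqrt w$. Let $F_\ell:\{0,1\}^w\to\{0,1\}$ indicate that the number $z$ of zero inputs is divisible by $\ell^s$. For $\ell\neq\pi$ we have $F_\ell F_\pi=\mathrm{AND}$, because the two moduli are coprime and their product exceeds $w$.

By Lucas's theorem and Vandermonde's identity,
\[
F_\ell\equiv\binom{z+\ell^s-1}{\ell^s-1}=\sum_{i<\ell^s}\binom{\ell^s-1}i\binom zi\pmod\ell .
\]
Here $\binom zi$ is the $i$-th elementary symmetric polynomial in the complemented inputs. Raising this expression to the power $\ell^{e-1}$ makes the congruence hold modulo $\ell^e$. Hence $\deg_{\ell^e}F_\ell\leq\ell^e\sqrt w$.

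Start with $g_0(u)=u$ and $h_0(u)=1$ on one variable. For $1\leq t\leq k$, split $w^t$ variables into equal groups $u_1,\dots,u_w$ and define
\begin{align*}
g_t&=F_{\ell_t}\big(g_{t-1}(u_1),\dots,g_{t-1}(u_w)\big),\\
h_t&=F_{\pi}\big(g_{t-1}(u_1),\dots,g_{t-1}(u_w)\big)\prod_{i=1}^wh_{t-1}(u_i).
\end{align*}
Then $g_th_t=\prod_ig_{t-1}(u_i)h_{t-1}(u_i)=\mathrm{AND}$, by induction.

Modulo $\ell_t^{e_t}$, layer $t$ of $g_k$ has degree at most $\mu\sqrt w$, and every other layer has degree at most $w$. The Chinese remainder theorem, applied to the coefficients, gives $\deg_\mu g_k\leq\mu w^{k-1/2}$. Also
\[
\deg_\pi h_t\leq\pi w^{t-1/2}+w\deg_\pi h_{t-1},
\]
so $\deg_\pi h_k\leq k\pi w^{k-1/2}$. Finally, set the $w^k-\nu$ surplus variables to $1$.
\end{proof}

\subsection{Sharing a Point Function with Quadratic Polynomials}

\begin{lemma}\label{lem:dpf}
Fix a field $\bE$ such that $|\bE|-1$ has $k\geq1$ distinct prime factors, and let $t_1,\dots,t_N\in\bE^\times$. Given $D$, the master can generate $N$ messages of
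\[
\exp\big(O((\log M)^{1-1/(2k)}\log\log M)\big)
\]
bits with the following properties. Each message alone is independent of $D$. There are polynomials $p_1,\dots,p_M\in\bE[t]$ of degree at most $2$, depending on the master's randomness, such that $p_j(0)=\delta_{jD}$ and worker $i$ can compute every $p_j(t_i)$ from its message.
\end{lemma}

\begin{proof}
Identify the indices with distinct subsets of $[\nu]$, where $\nu=\lceil\log M\rceil$. Apply Lemma~\ref{lem:split} with $\mu=|\bE|-1$, and let $d$ bound both degrees. Below, $S$ ranges over the subsets of $[\nu]$ of size at most $d$. There are at most $(\nu+1)^d$ of them.

Let $g(j)$ and $h(j)$ be the values of $g$ and $h$ on the $\nu$ bits that record where $j$ and $D$ agree. Then $g(j)h(j)=\delta_{jD}$. For fixed $D$, each of these bits is an affine function of one bit of $j$. So there are integers $u_S,v_S$, depending on $D$, such that for all $j$,
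\[
\sum_{S\subseteq j}u_S\equiv1-g(j)\pmod\mu,\qquad \sum_{S\subseteq j}v_S\equiv h(j)\pmod\pi .
\]

The master draws independent uniform $r_S\in\bE^\times$ and $r'_S\in\bE$. Put $c_j=\prod_{S\subseteq j}r_S$ and $c'_j=\sum_{S\subseteq j}r'_S$. For every $S$, worker $i$ receives
\[
\sigma_{i,S}=r_S\,t_i^{u_S},\qquad \sigma'_{i,S}=c_D^{-1}v_S+r'_St_i .
\]
The first components are independent and uniform on $\bE^\times$. Given all $r_S$, the second components are independent and uniform on $\bE$. So the message is independent of $D$.

For each $j$, the worker computes
\[
\Big(\prod_{S\subseteq j}\sigma_{i,S}\Big)\Big(\sum_{S\subseteq j}\sigma'_{i,S}\Big)=p_j(t_i),\qquad
p_j(t)=c_j\,t^{1-g(j)}\big(c_D^{-1}h(j)+c'_jt\big).
\]
This polynomial has degree at most $2$, and its constant term is $c_jc_D^{-1}g(j)h(j)=\delta_{jD}$.
\end{proof}

\subsection{Passing to an Arbitrary Code}

Take an $\bs^+$-secure code, so that $B$ is hidden from every set of at most two workers. A worker at which all of $Z_B$ vanishes has a zero row in $G_B$. It uses zero coefficients, and we omit it below.

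Let $\bE$ be the smallest extension of $\bF$ with $|\bE|>2N^2$, and let $Z$ be the $\bE$-span of $Z_B$. A vector space over $\bE$ is not a union of $|\bE|$ or fewer proper subspaces. We can therefore choose $z\in Z$ with no zero coordinate. We can then choose $z'\in Z$ such that the ratios $y_i=z'_i/z_i$ differ on every pair of workers to which $Z$ restricts with dimension $2$.

Let $\gamma$ be a column of $G_B$. If $y_i=y_{i'}$, then the restriction of $Z$ to $\{i,i'\}$ is spanned by $(z_i,z_{i'})$, and security gives $\gamma_i/z_i=\gamma_{i'}/z_{i'}$. So $\gamma_i/z_i$ is a function of $y_i$.

Suppose that the $y_i$ take $N'$ distinct values, and choose distinct $x_1,\dots,x_{N'}\in\bE$ different from them. Since Cauchy matrices are invertible, there are $\lambda_r\in\bE$ with
\[
\gamma_i=z_i\sum_{r=1}^{N'}\frac{\lambda_r}{y_i-x_r}\qquad\text{for all }i .
\]

For each $r$, run Lemma~\ref{lem:dpf} independently with $t_i=y_i-x_r$, and call the resulting polynomials $p_{r,j}$. The query to a worker consists of its $N'$ messages, and is independent of $D$. From it, for every $\gamma$ and $j$, worker $i$ computes
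\[
\omega_i=z_i\sum_r\lambda_r\frac{p_{r,j}(y_i-x_r)}{y_i-x_r}.
\]
Each $p_{r,j}(t)/t$ equals $\delta_{jD}/t$ plus a polynomial of degree at most $1$. Hence $\omega-\delta_{jD}\gamma$ is a linear combination of $z$ and $z'$, and lies in $Z$.

Fix an $\bF$-linear map $\theta:\bE\to\bF$ with $\theta(1)=1$. Applied coordinatewise, it fixes $\gamma$ and maps $Z$ into $Z_B$. The worker uses $\theta(\omega_i)$ as its entry in the column of $\beta^{(j)}$ corresponding to $\gamma$. This establishes \eqref{eq:compile}, with all block arithmetic still over $\bF$.

A second library is handled with independent messages, and an input held by the master is encoded by the given code. This proves Theorem~\ref{thm:short}(a), for instance with $\epsilon=1/(3k)$.

\subsection{Application to Entangled Polynomial Codes}

The thresholds $2LR+1$, $2LR+2$ and $2LR+3$ in Corollary~\ref{cor:epc} follow from \eqref{eq:epc}. Their optimality for $m=n=1$ follows from Lemma~\ref{lem:inner} and Theorem~\ref{thm:short}(b), which is proved in the next section.

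It remains to show that $K_{N,\bF}(0,2)\leq2\rho$ for $n\geq2$, where $\rho=LR$. Each form $\phi_r$ in Section~\ref{sec:epc} lies in the span of the others. Otherwise some $A\neq0$ would be annihilated by all the others, and $B\mapsto\Phi(A,B)$ would have rank at most $1$, whereas its rank is at least $n$.

Since $q>\rho$, there is thus a relation $\sum_r\lambda_r\phi_r=0$ with every $\lambda_r\neq0$. Encode $A$ by
\[
\sum_r\lambda_r\phi_r(A)\frac{f(x)}{x-x_r}.
\]
The value at $x_r$ is a known nonzero multiple of $\phi_r(A)$, and the degree is at most $\rho-2$. With two keys, the polynomial for $B$ has degree at most $\rho+1$. Their product is determined by any $2\rho$ values.

\section{Converses for the Query Length}

In this section $T=1$. We prove Theorems~\ref{thm:short}(b) and~\ref{thm:long} from one entropy inequality.

Fix a nonempty set $J$ of workers. Let $X=\xi\beta_I$, where $I\in J$ and $\xi\in\bF^\times$ are uniform, independent, and independent of the realization. A superscript $(-j)$ denotes deletion of library entry $j$. For a fixed realization, define
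\[
\eta_J=H\big(X^{(D)}\mid X^{(-D)}\big)\geq0,
\]
where the entropy is over $I$ and $\xi$ only. Let $\bar\eta_J$ be its average over realizations.

\begin{lemma}\label{lem:entropy}
We have $M\bar\eta_J\leq\kappa+\log(|J|q)$. Moreover, if the induced code hides $B$ from each single worker in $J$, then
\begin{equation}\label{eq:lines}
\eta_J=H\big(\langle\beta_I\rangle\big)-H\big(\langle\beta_I^{(-D)}\rangle\big),
\end{equation}
where $\langle\cdot\rangle$ denotes the span.
\end{lemma}

\begin{proof}
The vector $X$ is a function of $(I,\xi,Q_I)$, and by privacy it is independent of $D$. By the chain rule, and because conditioning does not increase entropy,
\[
\kappa+\log(|J|q)\geq H(X)\geq\sum_jH\big(X^{(j)}\mid X^{(-j)}\big)=\sum_jH\big(X^{(j)}\mid X^{(-j)},D=j\big)\geq M\bar\eta_J .
\]
For a fixed realization, $\eta_J=H(X)-H(X^{(-D)})$. Under the hypothesis, Lemma~\ref{lem:induced}(i) shows that $X=0$ exactly when $X^{(-D)}=0$. Given its span, each of these vectors is either zero or uniform over $q-1$ values. These contributions cancel, which gives \eqref{eq:lines}.
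\end{proof}

Call a realization \emph{regular} if its induced code is $\bs$-secure. By Lemma~\ref{lem:induced}, this has probability at least $1-2N/M$.

\subsection{Proof of Theorem~\ref{thm:short}(b)}

Since $K<K_{N,\bF}(\bs^+)$, no induced code is $\bs^+$-secure. So in every regular realization, some library input, say $B$, is not hidden from some pair $J=\{i,i'\}$.

The span of $\beta_i$ and $\beta_{i'}$ then meets $V_D$ nontrivially, while the span of either row alone does not. The two rows therefore span different lines, and these become the same line after entry $D$ is deleted. By \eqref{eq:lines}, $\eta_J=1$. Summing Lemma~\ref{lem:entropy} over the pairs and the at most two libraries gives
\[
M-2N\leq2\binom N2\big(\kappa+\log(2q)\big),
\]
which implies the claim.

\subsection{Proof of Theorem~\ref{thm:long}}

Write $\bs=(T_A,1)$. We first note that $K^*(T_A,2)>K^*(T_A,1)=K$. Given a $(T_A,2)$-secure code, make $G_B$ vanish at one worker, and keep only the vectors of $Z_B$ that vanish there. That worker now returns $0$. Deleting it leaves a $(T_A,1)$-secure code whose threshold is smaller by one.

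Hence there is $N_0\geq K$ such that no $(T_A,2)$-secure code with $N_0$ workers has threshold $K$, over any of our fields. Put $C=KN_0$ and $J=[N]$, and consider a regular realization.

The nonzero vectors $\beta_i^{(-D)}$ span fewer than $N_0$ distinct lines. Otherwise, one worker from each of $N_0$ lines would form a $(T_A,2)$-secure code with threshold $K$. So $H(\langle\beta_I^{(-D)}\rangle)\leq\log N_0$.

No space $\langle\beta_i\rangle$ contains $V_D$. By Lemma~\ref{lem:induced}(ii), each such space is the span of the row of fewer than $K$ workers. So $H(\langle\beta_I\rangle)\geq\log(N/K)$.

By \eqref{eq:lines}, $\eta_J\geq\log(N/C)$ in every regular realization. Lemma~\ref{lem:entropy} now gives the stated lower bound.

For achievability, we apply the query design of \cite{KL,YA} to an optimal code. Take an $\bs$-secure code with $N$ workers and threshold $K$, and extend the field so that $q>N$. If $T_A=0$, set $Z_A=0$. The decoders can ignore every worker with an identically zero input, so such workers may be assigned arbitrary nonzero rows.

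On each secure side, some key vector is nonzero at all the remaining workers. After rescaling their inputs and discarding the other keys, we may therefore take the key space to be spanned by the all-ones vector.

The master draws a uniform permutation $\sigma$ of $[N]$ and independent uniform labels $\zeta_j\in[N]$. Worker $i$ plays the role of worker $\sigma(i)$ in the code. Its query lists $\sigma(i)$ in position $D$ and $\zeta_j$ in every other position $j$. To entry $j$ of a library, it applies the row of $G_B$, or of $G_A$, named in position $j$.

Unrequested entries contribute the same amount at every worker, so they act as a key, and the threshold is $K$. Each query is uniform on $[N]^M$. If the master holds $A$, then $\tilde A_i$ is uniform given $D$ and the queries, because of the key when $T_A=1$ and because $A$ is uniform when $T_A=0$. The scheme is therefore private, and secure when required. This completes the proof.

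\section{Conclusion and Future Directions}

For blockwise linear codes with many workers, we showed that hiding a request costs exactly as much as hiding the data, once the unrequested part of each library has at least $T$ blocks. For inner-product partitions, with enough workers and field elements, we found the optimum for all library sizes. Without collusion, and with the field and the number of workers fixed, sublinear queries cost exactly as much as security against two workers on each library side. That cost already permits subpolynomial queries.

Several questions remain. We have not determined $K^*$ for general partitions, so the factor of $2$ in \cite{YA} is reduced to the secure problem rather than closed. When the unrequested part of a library has fewer than $T$ blocks, we know the optimum only for $m=n=1$. It would also be interesting to know whether Lemma~\ref{lem:dpf} holds with quasi-polylogarithmic messages, and whether it has a subpolynomial analogue for colluding workers.

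\end{document}
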